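# Learning without Recall by Steered Walks: How Close Copying Comes to a Fusion Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents who learn one of finitely many states by gossip without recall. At every step each agent adopts a single belief, her own or a neighbor's, and applies Bayes' rule to it with her new signal. Signals are finite-valued and independent across agents and time, with log-likelihood ratios bounded by $M$. If neighbors are chosen independently of the signals, the error exponent is at most $M$, however large the network. We let the choice depend on the chooser's own belief and a common clock. For every strongly connected digraph other than a directed cycle, we construct such a rule whose exponent is within $O(M)$ of that of a fusion center seeing all signals. The implied constant depends only on the number of states. For identical agents with fixed likelihoods, this improves the exponent by a factor $(1-o(1))n$. A loss of order $M$ is unavoidable in general: with symmetric binary signals and $M\ge16n\log(2n)$, every rule that chooses from the time and the current beliefs loses at least $M/16$. Finally, for two states and identical agents on a connected undirected graph, the best speed-up obtainable from rankings of beliefs is exactly $\lceil n/2\rceil$ in the worst case over likelihoods.

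## I. Introduction & Background

Most models of non-Bayesian social learning aggregate information by averaging. Geometric averaging makes the beliefs in false states vanish exponentially [1]. With suitably weighted likelihoods, it also attains the error exponent of a fusion center [2], although random link failures can destroy this property [3]. Other work replaces the average by a minimum [4], or lets agents communicate only when their signals are uninformative [5]. Scala et al. [6] point out that such rules should be compared by their error probabilities, since the decay rate of beliefs can be inflated without changing any decision.

Rahimian, Shahrampour and Jadbabaie [7] proposed a protocol that never combines two beliefs. An agent takes a random neighbor's belief as her prior and updates it with her own signal. Her belief at time $t$ then consists of $t$ signals collected along a random walk, and she learns at a rate equal to a weighted average of the agents' relative entropies. İnan et al. [8] obtained the large deviations for this replacement scheme. These two papers are the closest to the present one. In both, the choice of neighbor is independent of the signals, and under replacement $n$ identical agents err as often as one agent alone.

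This looks inevitable, because each belief omits all but $t$ of the $nt$ signals. We show that it is not. We keep the update of [7], with at most one observed neighbor per step and no stored data besides the current belief. An agent merely looks at her own belief and the time before deciding whom to copy, possibly herself. On any strongly connected digraph other than a directed cycle, this lets the omitted signals steer the walk so that it follows the average of all log-likelihood ratios. For independent signals, the resulting exponent falls short of the centralized one by an amount that does not grow with $n$ (Theorem 1). Two lower bounds on the error probability complement the construction. For strong signals, the shortfall is of the right order (Theorem 2). Rules based on rankings, such as copying the median neighbor, can be forced to waste half of the network (Theorem 3).

Section II gives the model and Section III the construction. Section IV proves the lower bounds and ends with an example. Section V concludes.

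## II. The Model

*Notation:* We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $|\cdot|$ for the Euclidean norm or for cardinality. For a tuple $x$ of vectors, $\operatorname{diam}x=\max_{i,j}|x_i-x_j|$. The network is a strongly connected digraph $\mathcal G$ on $[n]$ without loops, and $\mathcal N(i)$ is the set of in-neighbors of $i$.

*The Environment:* The state lies in $\Theta=\{\theta_0,\dots,\theta_d\}$, $d\ge1$. The common prior $\nu$ has full support.

*Signals:* At each time $t\ge1$, agent $i$ receives a signal $s_{i,t}$ from a finite set, with strictly positive likelihood $\ell_i(\cdot\mid\theta)$. Given the state, signals are independent across agents and time. Let $M>0$ be the largest value of $|\log(\ell_i(s\mid\theta)/\ell_i(s\mid\check\theta))|$. Agents are *identical* if they have the same likelihoods.

*Beliefs:* Starting from $\mu_{i,0}=\nu$, agent $i$ chooses $\sigma_{t,i}\in\mathcal N(i)\cup\{i\}$, receives $s_{i,t}$, and performs the update of [7]:
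$$\mu_{i,t}(\theta)\ \propto\ \mu_{\sigma_{t,i},t-1}(\theta)\,\ell_i(s_{i,t}\mid\theta).$$
Let $\lambda_{i,t},\xi_{i,t}\in\mathbb R^d$ have coordinates $\log(\mu_{i,t}(\theta_u)/\mu_{i,t}(\theta_0))$ and $\log(\ell_i(s_{i,t}\mid\theta_u)/\ell_i(s_{i,t}\mid\theta_0))$, $u\in[d]$. We identify beliefs with the vectors $\lambda_{i,t}$ and write $\lambda_0$ for their initial value. Then
$$\lambda_{i,t}=\lambda_{\sigma_{t,i},t-1}+\xi_{i,t},\qquad|\xi_{i,t}|\le\sqrt d\,M.\tag{1}$$

**Definition 1 (Choice Rules).** A rule for choosing $\sigma_t=(\sigma_{t,i})_{i\in[n]}$ is

- *blind* if the choices are independent of the state and the signals;
- an *own-belief rule* if $\sigma_{t,i}$ is a function of $t$, $i$ and $\mu_{i,t-1}$;
- *memoryless* if the law of $\sigma_t$ given the past depends only on $t$ and the $n$ beliefs at time $t-1$;
- *ordinal*, for $d=1$, if that law depends only on the earlier choices and the rankings, with ties, of the $n$ beliefs at times $0,\dots,t-1$.

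The rule of [7] is blind, and every own-belief rule is memoryless.

*Errors:* The error probability and its exponent are
$$e_t=\max_{i,\theta}\mathbb P_\theta\{\mu_{i,t}(\check\theta)\ge\mu_{i,t}(\theta)\text{ for some }\check\theta\ne\theta\},\qquad E=\liminf_{t\to\infty}-\frac1t\log e_t.$$
Breaking ties uniformly at random would give the same $E$. By Chernoff's theorem [9], the best exponent for deciding between i.i.d. samples from $P$ and from $Q$ is $\max_{\alpha\in[0,1]}-\log\sum P^{1-\alpha}Q^\alpha$. Hence every rule has $E\le E^*$, where
$$E^*=\min_{\theta\ne\check\theta}\ \max_{\alpha\in[0,1]}\ -\sum_{i=1}^n\log\sum_s\ell_i(s\mid\theta)^{1-\alpha}\ell_i(s\mid\check\theta)^\alpha\tag{2}$$
is the exponent of a fusion center. For identical agents $E^*=nC$, where $C$ is the exponent of one isolated agent. In that case we assume $C>0$.

Under a blind rule, condition on all the choices. A belief is then the posterior from $t$ independent signals, whose likelihood ratios lie between $e^{-Mt}$ and $e^{Mt}$. Thus $2e_t\ge e^{-Mt}$, so **every blind rule has $E\le M$**. For identical agents it has $E=C$.

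## III. Belief-Dependent Gossip: Steering the Walk toward the Network Average

Throughout this section, $\mathcal G$ is not a directed cycle. We construct an own-belief rule such that, for all $i$ and $t$ and every realization of the signals,
$$\Big|\,n\lambda_{i,t}-\sum_{\tau=1}^t\sum_{j=1}^n\xi_{j,\tau}\Big|\le K_dMt+K'.\tag{3}$$
Here $K_d$ depends only on $d$, and $K'$ depends on neither $t$ nor the realization. If $n<2d+9$, every rule satisfies (3) by (1), so assume $n\ge2d+9$.

We first show that own-belief rules can carry out any prescribed pattern of copying, in the spirit of memoryless computation [10]. We then design the pattern. A *program* is a fixed finite sequence of own-belief steps, in which agents who are not mentioned choose themselves. The *origin* of a belief is the agent who held its ancestor, under (1), when the program began.

### A. Copies between distant agents

If every agent on a directed cycle chooses her predecessor, the origins rotate along the cycle. Let $\Gamma$ be the permutation group generated by these rotations; similar groups arise in sliding puzzles [11]. Since $\Gamma$ is finite, each of its elements is a product of rotations and is realized by a program. Every edge lies on a cycle, so $\Gamma$ is transitive. We claim that it is 2-transitive.

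Some cycle of $\mathcal G$ misses a vertex, because a Hamiltonian cycle together with any further edge contains a shorter cycle. We can therefore take a maximal proper subset $\mathcal V\subset[n]$, $|\mathcal V|\ge2$, that induces a strongly connected subgraph. There is a path $v\to w_1\to\dots\to w_l\to v'$ with $v,v'\in\mathcal V$ and distinct $w_1,\dots,w_l\notin\mathcal V$, $l\ge1$. By maximality, the $w_u$ are all the vertices outside $\mathcal V$. Close this path to a cycle through $\mathcal V$, and let $\gamma$ be its rotation.

The rotations inside $\mathcal V$ generate a group $\Gamma_0$ that is transitive on $\mathcal V$ and fixes each $w_u$. For $0\le u<l$, the group $\gamma^{-u}\Gamma_0\gamma^u$ fixes $w_1$ and is transitive on $\gamma^{-u}\mathcal V$. Consecutive sets $\gamma^{-u}\mathcal V$ intersect, since $\gamma$ moves only one point out of $\mathcal V$. Together they cover every vertex but $w_1$, since $\gamma^uw_{l+1-u}=v'$ for $1\le u<l$. So the stabilizer of $w_1$ is transitive on the other vertices, which proves the claim.

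Consequently, for any two agents there is a program $Y\leftarrow Z$ that gives $Y$ the origin of $Z$ and preserves all other origins. It moves the two beliefs to the ends of an edge, copies along that edge, and undoes the permutation.

### B. Guarded copies

Some agent $\mathsf R_0$ has two in-neighbors $\mathsf R_1,\mathsf R_2$, as otherwise $\mathcal G$ would be a directed cycle. For agents $X_1,\dots,X_l,Y,Z$ other than these three, and sets $\mathcal U_u\subset\mathbb R^d$, we can implement the instruction

> if the belief of $X_u$ lies in $\mathcal U_u$ for every $u\in[l]$, then $Y\leftarrow Z$.

First run $\mathsf R_1\leftarrow Z$ and $\mathsf R_2\leftarrow Y$. Then do the following for each $u$:

- run $\mathsf R_0\leftarrow X_u$;
- let $\mathsf R_0$ choose $\mathsf R_1$ if her own belief lies in $\mathcal U_u$, and $\mathsf R_2$ otherwise;
- run $\mathsf R_1\leftarrow\mathsf R_0$.

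Finish with $Y\leftarrow\mathsf R_1$. If all tests pass, $Y$ receives the origin of $Z$. Otherwise she keeps her origin. Signals continue to arrive during the program, so each test is applied to a perturbed belief. The next step allows for this.

### C. Executing an arbitrary selection

Set aside seven *helpers*: $\mathsf R_0,\mathsf R_1,\mathsf R_2$ and four more agents $\mathsf F,\mathsf A,\mathsf B,\mathsf S$. Label the others $1,\dots,m$, where $m=n-7$. A *configuration* is an element of $(\mathbb R^d)^m$. Put $\delta=1/(10m)$ and $\bar D=20\cdot2^m$. Let $\Phi$ assign a map $[m]\to[m]$ to each configuration, invariantly under a common translation of its $m$ vectors.

We claim that there are an integer $T$ and an own-belief rule of period $T$ with the following properties. Call a period a *round*, and measure beliefs in units of $\sqrt d\,MT$. If a round starts from a configuration $x$ with $\operatorname{diam}x\le\bar D$, then for some $\phi:[m]\to[m]$:

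**(P1)** Each $j\in[m]$ ends the round at $x_{\phi(j)}+z_j$, where $|z_j|\le1$ and $z_j$ is within $\delta$ of the sum of her own $\xi_{j,t}$ over the round. Each helper ends within $1$ of $x_1$.

**(P2)** Either $\phi=\Phi(c)$ for some $c$ with $\max_j|c_j-x_j|\le\delta$, or the round is *idle*, meaning that $\phi$ is the identity and $\operatorname{diam}x<6$.

To prove this, let $\|u\|$ be the distance from $u$ to the lattice $3\bar D\,\mathbb Z^d$. It obeys the triangle inequality and equals $|u|$ when $|u|\le\bar D$. By compactness there is a finite set $\mathcal C$ of configurations with diameters in $[6,\bar D]$ such that every $x$ with diameter in that range has $\max_j\|x_j-c_j\|\le\delta/4$ for some $c\in\mathcal C$. For each $c\in\mathcal C$, fix $f=f(c)$ with $\|c_f-c_1\|\ge3$. Write $X\approx u$ and $X\sim u$ for the tests that the belief of $X$ is within $\|\cdot\|$-distance $\delta/2$ and $1$ of $u$, respectively.

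Any simultaneous assignment $j\leftarrow\phi(j)$ can be carried out by single copies. Repeatedly perform a pending copy whose target is not the source of any pending copy. The copies that remain form disjoint cycles, and each cycle is handled with $\mathsf S$ as a spare.

The program first copies agent 1 to $\mathsf F$, $\mathsf A$ and $\mathsf B$. It then makes one pass for each $c\in\mathcal C$:

1. If $\mathsf F\sim c_1$, $\mathsf B\sim c_1$, and $j\approx c_j$ for all $j\in[m]$, then $\mathsf A\leftarrow f$.
2. Perform $\mathsf B\leftarrow\mathsf A$ and the copies realizing $\Phi(c)$, each guarded by the tests $\mathsf F\sim c_1$ and $\mathsf A\sim c_f$.
3. Perform $\mathsf A\leftarrow\mathsf F$.

Finally, it copies $\mathsf F$ to the other helpers. The length $L$ of this program does not depend on $T$. Choose $T$ with $\eta:=L/T\le\delta/4$, and let everyone choose herself for the remaining $T-L$ steps. During the program, every belief is within $\eta$ of the starting value of its origin.

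At the start of every pass, $\mathsf A$ and $\mathsf F$ have origin 1. If the guard in step 1 fails, so does every guard in step 2, because $\|c_f-c_1\|>2+2\eta$. Such a pass changes no origin outside $\mathsf R_0,\mathsf R_1,\mathsf R_2$. If all passes fail, then $\operatorname{diam}x<6$ by the choice of $\mathcal C$, and the round is idle.

Otherwise consider the first pass that succeeds. It has $\|x_j-c_j\|\le\delta$ for all $j$. The lattice vectors attaining these distances coincide, since they differ by at most $2\bar D+2\delta<3\bar D$. Thus $x$ is within $\delta$ of a translate of $c$. Now $\mathsf A$ has origin $f$, so all guards in step 2 pass and $\Phi(c)$ is applied. From then on $\mathsf B$ has origin $f$. Since $\|x_f-x_1\|\ge3-2\delta>2+2\eta$, no later pass succeeds. This proves (P2).

For (P1), note that $z_j$ is a sum of $T$ signal vectors, of which the last $T-L$ are agent $j$'s own. It therefore differs from her own sum by at most $2\eta$. The helpers end with origin 1.

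### D. The selection

When agents keep their beliefs, the sum of the beliefs is correct but the beliefs drift apart. Copying restores agreement but changes the sum. We let a group of agents copy a leader, chosen so that the accumulated change stays small, as in Blackwell's approachability argument [12]. No agent can remember this change. We store it in the *positions* of $h=2d+1$ dissenting agents, much as implicit data structures store information in the order of their entries [13]. The group grows whenever the diameter doubles.

For $b\ge1$ put $p_b=2db+2$. If $p_b\le m$, cut $\{2,\dots,p_b-1\}$ into $2d$ segments of length $b$. A *code of level $b$* is a set $H$ consisting of $p_b$ and one element of each segment. Its *group* is $J(H)=[p_b]\setminus H$, which contains 1 and has at most $2db$ elements.

There are $b^{2d}$ codes of level $b$. Fix a bijection $H\mapsto r(H)$ from them to the centers of the unit cubes that partition $[-b^2/2,b^2/2]^d$. The only code of level 1 is $H_\circ=\{2,\dots,2d+2\}$, with $J(H_\circ)=\{1\}$ and $r(H_\circ)=0$.

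Given $c$, to *write $H'$ with leader $a$* means the following. The agents in $J(H')$ copy $a$. The agents in $H'$ copy an agent $g\in[m]$ maximizing $|c_g-c_a|$. The rest keep their beliefs.

We define $\Phi(c)$ in three cases, with $D=\operatorname{diam}c$ and all ties broken in a fixed order.

- **Reset.** If $D<20$, write $H_\circ$ with leader 1.

If $D\ge20$, *read* the set $H$ of the $h$ smallest indices $j$ with $|c_j-c_1|>4$. We will see that this always yields a code; on other inputs let $\Phi(c)$ be the identity. Let $b$ be its level, $J=J(H)$ and $r=r(H)$. Put $b'=b$ if $D\le20\cdot2^b$, and $b'=b+1$ otherwise.

- **Collapse.** If $p_{b'}>m$, everyone copies agent 1.
- **Update.** Otherwise let $v_a=\sum_{j\in J}(c_j-c_a)$ for $a\in J$. These vectors sum to zero, so we can choose $a\in J$ with $\langle r,v_a\rangle\le0$. Project $r+v_a$ onto the ball of radius $b^2/2$ about $0$. Choose a code $H'$ of level $b'$ with $r(H')$ within $\sqrt d/2$ of the projection, and write $H'$ with leader $a$.

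This $\Phi$ is translation invariant, so Section III-C turns it into an own-belief rule.

### E. The code survives a round

Let $x^k$ be the configuration at the start of round $k\ge1$, and put $y^k_j=x^k_{\phi(j)}$, so that $x^{k+1}=y^k+z^k$. Copying never increases the diameter, and adding $z^k$ increases it by at most 2. Let $H^k$ be the code written in round $k$. Set $H^k=H_\circ$ if the round is idle or a collapse, and for $k=0$.

We prove by induction on $k\ge1$ that, if $H^k$ has level $b$, then
$$\operatorname{diam}y^k\le20\cdot2^b+1,\qquad|r(H^k)|\le\rho_b:=(b^2+\sqrt d)/2,\tag{4}$$
and that round $k+1$ reads $H^k$ whenever it has $D\ge20$. Since $b<m$, (4) gives $\operatorname{diam}x^{k+1}\le20\cdot2^b+3\le\bar D$. Hence (P1) and (P2) keep applying. Round 1 starts with diameter 0 and reads nothing.

The bound on $r(H^k)$ holds by construction. An idle round, a reset or a collapse leaves $\operatorname{diam}y^k\le21$. An update that keeps the level leaves $\operatorname{diam}y^k\le D+2\delta\le20\cdot2^b+1$. An update that raises the level to $b$ leaves $\operatorname{diam}y^k\le20\cdot2^{b-1}+3$, by the induction hypothesis. This proves (4).

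If round $k+1$ has $D\ge20$, then $\operatorname{diam}y^k>17$. So round $k$ was neither idle nor a collapse, and it wrote $H^k$ with some $a$ and $g$. Every $y^k_j$ is within $|x^k_g-x^k_a|+4\delta$ of $x^k_a$, whence $|x^k_g-x^k_a|\ge8$. In the configuration $c$ of round $k+1$, the members of $H^k$ are therefore at distance at least $6-2\delta>4$ from $c_1$. The members of $J(H^k)$ are within $2+2\delta\le3$ of each other. These two sets partition $[p_b]$, so the set read is $H^k$.

### F. Accounting for the sum

In this subsection, implied constants depend only on $d$. Define
$$W(H,x)=r(H)+\sum_{j\in[m]\setminus H}x_j,\qquad\Delta_k=W(H^k,y^k)-W(H^{k-1},x^k).$$
Then
$$W(H^k,x^{k+1})-W(H^{k-1},x^k)=\Delta_k+\sum_{j\in[m]\setminus H^k}z^k_j.\tag{5}$$
We bound $\Delta_k$ in each case. Write $x=x^k$ and $H=H^{k-1}$, and let $b$, $J$ and $r$ belong to $H$.

*Update.* Here
$$\Delta_k=r(H^k)-r-\sum_{j\in J}(x_j-x_a)-\sum_{p_b<j\le p_{b'}}(x_j-x_a).$$
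The first sum is within $2m\delta\le1$ of $v_a$. Since $|v_a|\le6db$ and $\langle r,v_a\rangle\le0$,
$$|r+v_a|\le\sqrt{\rho_b^2+36d^2b^2}\le\rho_b+36d^2.$$
Projection and rounding thus move $r+v_a$ by at most $36d^2+\sqrt d$. If $b'=b$, the second sum is empty and $|\Delta_k|=O(1)$. If $b'=b+1$, it has $2d$ terms and $|\Delta_k|=O(2^b)$.

*Collapse.* Here
$$\Delta_k=-r-\sum_{j\in J}(x_j-x_1)-\sum_{p_b<j\le m}(x_j-x_1).$$
The first sum has at most $2db$ terms, each of norm at most 2. The second has fewer than $2d$ terms. So $|\Delta_k|=O(2^b)$.

*Reset or idle round.* Agents outside $H_\circ$ keep their beliefs, so
$$\Delta_k=-r+\sum_{j\in H}x_j-\sum_{j\in H_\circ}x_j.$$
As $\operatorname{diam}x\le21$, we get $|\Delta_k|\le\rho_b+21h=O(2^b)$.

Now cut rounds $1,\dots,k$ into pieces, ending a piece after every round that is not an update. Each piece starts at level 1 with diameter at most 23. Consider a piece of $N$ rounds, and let $\beta$ be the highest level at which one of its rounds starts. Each level is left at most once, so the piece contributes $O(N+2^\beta)$ to the sum of the $|\Delta_{k'}|$.

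If $\beta\ge2$, some round of the piece had $D>10\cdot2^\beta$. But $D\le22+2N$ throughout the piece. Hence $2^\beta\le3N$, which is also true when $\beta=1$. It follows that
$$\sum_{k'=1}^k|\Delta_{k'}|=O(k).$$

The sum in (5) omits only $h+7$ of the $n$ agents, and $m\delta\le1$. Summing (5) and using (P1) gives
$$W(H^k,x^{k+1})=(m-h)\lambda_0+\sum_{\tau=1}^{kT}\sum_{j=1}^n\xi_{j,\tau}+O(k).$$
By (4), the left side differs from $(m-h)x_1^{k+1}$ by an amount bounded uniformly in $k$ and the signals. Since $|x_1^{k+1}-\lambda_0|\le k$, we may replace $m-h$ by $n$ on both sides at a further cost of $O(k)$. For $kT\le t<(k+1)T$, (4) and (P1) put every $\lambda_{i,t}$ at a uniformly bounded distance from $x_1^{k+1}$. Finally, $k\le t/T$ and the unit is $\sqrt d\,MT$. This proves (3).

Suppose now that the state is $\theta$ and $\mu_{i,t}(\check\theta)\ge\mu_{i,t}(\theta)$. By (3), the log-likelihood ratio $\Lambda_t$ of $\check\theta$ to $\theta$, computed from all $nt$ signals, is at least $-2K_dMt-2K'$. Take the maximizing $\alpha$ for this pair in (2). Markov's inequality bounds the probability of this event by
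$$e^{2K_dMt+2K'}\,\mathbb E_\theta e^{\alpha\Lambda_t}\le e^{-(E^*-2K_dM)t+2K'}.$$
A union bound over $\check\theta$ completes the proof of the main result.

**Theorem 1 (Nearly Centralized Learning).** *For each $d$ there is a constant $K_d$ with the following property. On every strongly connected digraph other than a directed cycle, there is a periodic own-belief rule, depending only on the graph, $d$ and $M$, that satisfies (3) for every realization of the signals. In the model of Section II, its exponent satisfies*
$$E\ge E^*-2K_dM.$$

The bound is useful when $E^*$ is large compared with $K_dM$. For identical agents with fixed likelihoods, it gives $E=(n-O(1))C$.

## IV. Limits of Steering: The Cost of Forgetting and the Cost of Ranking

In this section $\Theta=\{+,-\}$, the prior is uniform, and $\lambda_{i,t}$ is the log-ratio of $+$ to $-$. Both lower bounds use the fact that there are at most $n^n$ choice vectors, so a most likely one has probability at least $n^{-n}$.

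### A. Memoryless rules

Let each signal be $\pm1$, agreeing with the state with probability $p=e^M/(1+e^M)$. Then $E^*=-n\log(2\sqrt{p(1-p)})$. We measure beliefs in units of $M$, so that they are integers.

Given a memoryless rule, fix a most likely choice vector for each time and each profile of beliefs. An array of signals up to time $t$ then determines a *run*. If its signals sum to $\Sigma$, the run has probability at least
$$(2n)^{-nt}\exp(-E^*t\pm M\Sigma/2)\quad\text{in state }\pm.\tag{6}$$
We will find two runs that leave some agent at belief $0$ but have very different sums.

Fix $N\ge1$. In each of the first $N$ steps, look at the priors that the agents have just adopted. If they are all equal, start a new *segment*, and give $+1$ to agent 1 and $-1$ to the others. Otherwise they take two values; give $+1$ to the agents with the higher value and $-1$ to the rest.

A segment of length $l$ that starts from the common prior $y$ ends with the two beliefs $y+l$ and $y-l$. If it is not the last segment, call it *up* or *down* according to which of these the next segment starts from.

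After step $N$, all agents receive equal signals. Let $y\pm l$ be the beliefs at the end of the last segment. Use $|y+l|\le N$ steps to shift $y+l$ to $0$. If some agent then holds $0$, stop and call the last segment up. Otherwise everyone holds $-2l$; add $2l$ positive steps and call the last segment down. The run ends at a time $t\in[N,4N]$ with some agent at $0$.

Let $\Sigma_+$ be the sum of the array obtained by making all signals in up segments $+1$. Let $\Sigma_-$ be the sum obtained by instead making all signals in down segments $-1$.

In both modified runs, every segment starts from the same common prior as before. Indeed, a modified segment takes everyone to the required value, and an unmodified one evolves as before because the rule is memoryless. The same reasoning, applied to the last segment, shows that both runs end with some agent at $0$.

Each of the first $N$ steps originally contained both signs, so $\Sigma_+-\Sigma_-\ge2N$. Hence $\Sigma_+\ge t/4$ or $\Sigma_-\le-t/4$. By (6),
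$$e_t\ge(2n)^{-nt}e^{-E^*t+Mt/8}.$$
Since $N$ was arbitrary, this holds for infinitely many $t$, which proves the following.

**Theorem 2 (An Unavoidable Loss).** *For $n\ge2$ agents with these symmetric binary signals, every memoryless rule on every graph has*
$$E\le E^*-M/8+n\log(2n).$$
*In particular, $E\le E^*-M/16$ whenever $M\ge16n\log(2n)$.*

So on every graph covered by Theorem 1, the loss of the best own-belief rule, divided by $M$, has a supremum over two-state likelihoods between $1/8$ and $2K_1$. The same bounds hold if the choices may depend on all current beliefs.

### B. Ordinal rules

Let the agents be identical, and put $q=\lceil n/2\rceil$. We first show that on a connected undirected graph, ordinal rules come arbitrarily close to the exponent $qC$. This direction adapts the familiar analysis of majority voting (compare [14]).

Swaps along edges can bring any two beliefs to the ends of an edge, where one agent takes the smaller and the other the larger. Hence a fixed sequence of $L$ ordinal steps sorts the beliefs and spreads the $q$-th smallest to everyone. Each step is nonexpansive in the maximum norm, so the signals received meanwhile perturb the result by at most $LM$. Alternate this sequence with $T$ steps in which everyone chooses herself.

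Let $Z_j$ be agent $j$'s log-likelihood ratio of the false state to the true one over such a stretch of $T$ steps. Let $Z$ be the selected order statistic of the $Z_j$. Whichever state is true, at least $q$ of the $Z_j$ are at least $Z$. With the maximizing $\alpha$ in (2),
$$\mathbb Ee^{q\alpha Z}\le\sum_{\mathcal I\subset[n],\,|\mathcal I|=q}\ \prod_{j\in\mathcal I}\mathbb Ee^{\alpha Z_j}\le2^ne^{-qCT}.$$
After $k$ repetitions, every log-belief ratio of false to true is within $kLM$ of a sum of $k$ independent copies of $Z$. It moves by a bounded amount during the next repetition. Markov's inequality gives
$$E\ge\frac{qCT-qLM-n\log2}{T+L},$$
which tends to $qC$ as $T\to\infty$.

For the converse, take $\kappa\ge4n$ and signals $(\varepsilon,u)\in\{\pm1\}\times[n]$ with
$$\ell(\varepsilon,u\mid\pm)=\frac1{n\,(1+e^{\mp\varepsilon(\kappa+u)})}.$$
The log-likelihood ratio is $\varepsilon(\kappa+u)$. Taking $\alpha=1/2$ in (2) shows that $C\ge\kappa/2-\log2$.

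Given an ordinal rule, define choices $\sigma_\tau$ and rankings $\prec_\tau$ recursively, with all agents tied at time 0. Let $\sigma_\tau$ be a most likely choice given the choices and rankings defined so far. Let $\prec_\tau$ be any strict total order such that $\sigma_{\tau,i}\prec_{\tau-1}\sigma_{\tau,j}$ implies $i\prec_\tau j$.

Suppose that these choices are made and that, at each time $\tau$, the $\xi_{i,\tau}$ increase strictly along $\prec_\tau$. By (1) and induction, the beliefs at time $\tau$ are then ranked by $\prec_\tau$. Subject to this condition, we may still make the signals negative on any initial segment of $\prec_\tau$ and positive elsewhere. The rule cannot tell which initial segments we use.

Put $i_t=1$ and $i_{\tau-1}=\sigma_{\tau,i_\tau}$, so that $\lambda_{1,t}=\sum_{\tau\le t}\xi_{i_\tau,\tau}$, as in [7]. At each time, $i_\tau$ is among the lowest $q$ or the highest $q$ agents. Suppose it is among the lowest at $\lceil t/2\rceil$ times. The other case is symmetric, with the signs and the states exchanged.

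At those $\lceil t/2\rceil$ times, make the lowest $q$ signals negative. At $\lceil nt/\kappa\rceil$ further times, which exist for large $t$, make all signals negative. Make every other signal positive. Then
$$\lambda_{1,t}\le-\kappa\,(t/2+nt/\kappa)+(\kappa+n)\,t/2<0.$$
In state $+$, each positive signal has probability at least $1/(2n)$, and each negative one at least $e^{-\kappa-n}/(2n)$. Including the factor $n^{-nt}$ for the choices, we obtain
$$E\le n\log(2n^2)+(\kappa+n)\Big(\frac q2+\frac{n^2}\kappa\Big).$$
For fixed $n$, the right side is $q\kappa/2+O(1)\le qC+O(1)$ as $\kappa\to\infty$, while $C\to\infty$. This proves the following.

**Theorem 3 (Rankings Are Worth Half of the Network).** *For two states and $n$ identical agents on any connected undirected graph,*
$$\inf_{\ell}\ \sup_{\text{ordinal rules}}\ \frac EC=\Big\lceil\frac n2\Big\rceil,$$
*where the infimum is over strictly positive likelihoods on finite sets with $C>0$. The upper bound holds on every digraph.*

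For large $\kappa$ the likelihoods just used have $M\le3C$, so Theorem 1 gives $E\ge(n-6K_1)C$. With these signals and a large network, knowing one's own belief is worth more than knowing the whole history of everyone's rank.

**Example 1.** *Binary Signals on an Undirected Ring.* Let each signal match the state with probability $2/3$, so that $M=\log2$ and $C=\frac12\log\frac98$. Under the rule of [7], the belief in the false state decays almost surely at rate $\frac13\log2$, and $E=C$ for every $n$. Under the rule of Theorem 1, (3) and the strong law show that the upper and lower decay rates are $\frac13\log2+O(1/n)$, while $E=(n-O(1))C$. On a large ring, the agents become confident at almost the same speed as before, but their error exponent is almost $n$ times larger.

## V. Concluding Remarks

Gossip without recall is limited by the blind choice of neighbors far more than by its update. With independent signals, on any strongly connected digraph other than a directed cycle, choices based on one's own belief recover the centralized exponent up to $O(M)$. This order is optimal in the worst case over likelihoods.

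The rule shows what is possible and is not meant for practice. It requires a common clock, a design based on the whole graph, and the option of keeping one's own belief. Its period is at least exponential in $n$, and its beliefs need not be calibrated posteriors.

Two questions remain open. We do not know whether the directed cycle is a true exception to Theorem 1. Also, Theorem 2 needs signals that are strong relative to $n$, so $E^*$ itself might be attainable for fixed likelihoods in large networks.
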